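# A BOUNDED NUMBER OF RANDOM PROBES DETERMINES AN ENTIRE BOLLOBÁS-RIORDAN GRAPH WITH LARGE ATTACHMENT PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A first-order vector autoregressive process with Laplacian weights runs over a Bollobás-Riordan graph with $N$ nodes, and only some nodes are probed. Cirillo, Matta and Sayed showed that probing a constant fraction of the nodes reveals the connections among those nodes. We show that a number of probes *independent of $N$* reveals the *entire* graph, when the attachment parameter is a sufficiently large constant. With probability at least $1-Ce^{-cs}-o(1)$, the exact covariances of $s$ randomly chosen nodes determine the graph, up to relabeling of the latent nodes. The proof rests on a theorem about Laplacian eigenvectors that holds over all fields at once: unless the eigenvalue lies in a small finite field, an eigenvector vanishes on a polynomially small fraction of the nodes. We also obtain that all Laplacian eigenvalues have bounded multiplicity with high probability. The results concern achievability, and no sample or computational efficiency is claimed.

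***Index Terms*—** Graph learning, latent nodes, partial observability, Bollobás-Riordan graph, sparse random matrices.

## 1. INTRODUCTION AND MOTIVATION

Consider $N$ nodes whose signals, stacked in a vector, evolve as

$$y_i=Ay_{i-1}+x_i,\qquad A=\rho I-\frac{\rho\lambda}{d_{\max}}L. \tag{1}$$

The input entries are i.i.d., with zero mean and variance $\sigma^2>0$. Here $L$ is the Laplacian of a simple graph $\mathcal G$ with maximum degree $d_{\max}$, and $0<\rho<1$, $0<\lambda\le1$. Signals are recorded only on a subset $\mathcal S$ of the nodes.

Cirillo, Matta and Sayed [1] studied this system over a Bollobás-Riordan (BR) graph. They proved that, when $|\mathcal S|$ is proportional to $N$, the covariances on $\mathcal S$ identify the subgraph induced by $\mathcal S$ with high probability. In their analysis the latent nodes are a disturbance. However, this disturbance is shaped by the latent topology. We therefore ask whether that topology can itself be learned, and how many probes it takes.

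We prove that, for any prescribed error probability, a constant number of probes suffices to learn the whole graph. The network size and the parameters of (1) need not be known. As in [1], we assume exact covariances. We also assume that the probes are uniformly random, and that the number $\eta$ of edges brought by each new node exceeds a large absolute constant. In particular, the value $\eta=3$ simulated in [1] is not covered.

The covariances give the inner products among the integer vectors $L^je_k$, $k\in\mathcal S$. If these vectors generate the lattice $\mathbb Z^N$, the nodes can be recognized as its unit vectors. Generation fails exactly when an eigenvector of $L$ over some finite field vanishes on $\mathcal S$. There are polynomially many relevant eigenspaces, so even eigenvectors with linear-size supports would lead only to a bound of order $\log N$ on the number of probes. To reach a constant, we show that zero sets are polynomially small except over small fields.

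### 1.1. Related Work

Learning the probed subgraph is surveyed in [3]. The analysis of [1] is extended to finite samples in [2], and probed sets of fixed size are treated in [4]. Chen, Wang and Shen [5] recover the probed block of a symmetric combination matrix from a difference of covariances. We use their identity at all lags.

Concerning latent topology, Anandkumar, Hassidim and Kelner [6] reconstruct sparse Erdős-Rényi graphs from path delays among polynomially many participants. Blåsten, Isozaki, Lassas and Lu [7] recover a graph from boundary spectral data under a geometric two-points condition.

The arithmetic approach to spectral determination goes back to Wang and Xu [8]. For dense random graphs, O'Rourke and Touri [9] proved controllability, and Xiang [10] recently proved determination by the generalized spectrum. Sparse analogues are explored in [11]. Our graphs have bounded average degree and no random edge weights.

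The proof adapts several known ideas:

- switchings that bound the corank of a sparse matrix [12];
- short lists of relevant primes [13] and counting of zero patterns [14];
- pinning of kernel vectors [15];
- entropy inequalities for eigenvectors and kernel vectors of random regular graphs [16, 17];
- the extraction of a subgroup from an almost invariant distribution [18].

**Notation.** We write $[N]=\{1,\dots,N\}$, $e_k$ for a coordinate vector, and $w\sim z$ for adjacency. *With high probability* (w.h.p.) refers to $N\to\infty$ with $\eta$ fixed. Positive constants may depend on $\eta$. Entropy is denoted by $H$, mutual information by $I(\cdot\,;\cdot)$, and total variation distance by $\|\cdot\|$. An eigenvector over a field $\mathbb F$ is a nonzero $x\in\mathbb F^N$ with $Lx=\theta x$ for some $\theta\in\mathbb F$.

## 2. BOLLOBÁS-RIORDAN MODEL

Nodes $1,\dots,N$ arrive in order, and each emits $\eta$ *arcs*. Arc $\tau\in[\eta N]$ has *tail* $\lceil\tau/\eta\rceil$. Its *head* is drawn proportionally to the current degrees, counting the half-edge just emitted, so the total weight is $2\tau-1$. The list of all heads is the *history*. Dropping directions, loops and repetitions gives $\mathcal G$.

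We use the following equivalent construction from [19]. Let $\Gamma_\tau$ be the partial sums of i.i.d. standard exponentials, with $\Gamma_0=0$. Given these sums, the heads are independent. The head of $\tau$ is the node $k$ for which a uniform point of $[0,\sqrt{\Gamma_\tau}]$ falls in $(\sqrt{\Gamma_{\eta(k-1)}},\sqrt{\Gamma_{\eta k}}]$.

An arc *crosses* $K$ if its head is at most $K$ and its tail exceeds $K$. The construction gives the following property.

**Invariance.** *Permuting the heads of arcs that cross a common threshold preserves the probability of a history and all in-degrees.*

A *gadget* has two *centers* $v,u>N/2$ and satisfies three conditions:

- The first arc of $v$ points to $u$, and the in-degrees of $v,u$ are $0,1$.
- The other heads $w_1,\dots,w_{\eta-1}$ of $v$, and the heads $w_\eta,\dots,w_{2\eta-1}$ of $u$, lie in $(N/4,N/2]$.
- The first two arcs of each $w_i$ cross $N/4$.

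A node is a center of at most one gadget.

**Lemma 1.** *Let $\eta$ exceed a suitable absolute constant, and put $c_0=\eta^{-1/2}$. There is $g>0$ such that w.h.p. the history is **typical**, meaning that:*

*(G1) Over every field, if $x\ne0$ has support $U$ with $|U|\le c_0N$, then at least $3|U|$ nodes $z\notin U$ satisfy $\sum_{w\sim z}x_w\ne0$.*

*(G2) Any two disjoint sets of at least $c_0N/20$ nodes are joined by an edge.*

*(G3) At most $N^{1.1}$ pairs of nodes are within distance $8$. For all but $N^{0.6}$ nodes, the ball of radius $4$ induces a tree in the multigraph.*

*(G4) There are at least $gN$ gadgets.*

*Proof.* Put $\chi_k=\Gamma_{\eta k}-\Gamma_{\eta(k-1)}$ and $\chi(J)=\sum_{k\in J}\chi_k$. The following hold w.h.p.

1. $0.9\tau\le\Gamma_\tau\le1.1\tau$ for $\tau\ge\log N$, and $\Gamma_1\ge1/\log N$.
2. In each quarter of $[N]$, at least half the nodes have $\eta/2\le\chi_k\le2\eta$.
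3. $\chi(J)\le|J|\,(2\eta+4\log(eN/|J|))$ for all nonempty $J$.
4. For each $1\le u\le c_0N$, fewer than $u/4$ nodes have $\chi_k\le\eta(u/N)^{1/8}$.

The first two follow from the law of large numbers and the law of $\Gamma_1$. The last two are union bounds, using $\mathbb Ee^{\chi_k/2}=2^\eta$ and $\mathbb P(\chi_k\le\eta y)\le(ey)^\eta$. Except for (G2), we condition on such a sequence $\Gamma$. Concavity of the square root gives

$$\mathbb P(\text{head of }\tau\in J)\le\sqrt{\chi(J)/\Gamma_\tau}. \tag{2}$$

*(G1).* Put $u=|U|$, $r=N/u\ge\sqrt\eta$ and $a=u\sqrt r$. A counterexample gives a set $E$ of fewer than $3u$ nodes such that the adjacency submatrix with columns $U$ and rows outside $U\cup E$ has a kernel vector of full support.

We may take the field algebraically closed, and then this property depends only on ranks of submatrices. By Hadamard's inequality and the AM-GM inequality, all minors have absolute value at most $(1+2\eta r)^{u/2}\le r^{2u}$. Larger characteristics behave like characteristic zero, so $r^{2u}$ fields suffice.

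Choose a set $J$ of at most $u$ rows spanning the row space. There are at most $r^{8u}$ choices for the field and $(U,E,J)$. Fix one. The edges between $J$ and $U$ determine the kernel, in which we select a vector $x$ of full support by a fixed rule. Since $\sum_{u\le c_0N}(u/N)^u\to0$, it suffices to show that

$$\sum_{w\sim z}x_w=0\quad\text{for all }z\notin U\cup E\cup J \tag{3}$$

has probability at most $r^{-9u}$. By (2), an arc with tail greater than $a$ lands in any given set of at most $ur^{1/8}$ nodes with probability at most $\epsilon=r^{-1/8}$.

Suppose first that at least half of $U$ lies in $[1,a]$. At least $N/3$ of the nodes $z$ in (3) exceed $N/2$. Condition on all arcs not emitted by them. This fixes $x$ and makes their equations independent.

By property 4, the first arc of such a $z$ hits $U\cap[1,a]$ with probability at least $r^{-7/8}/16$. Resampling this arc changes the sum if the old head is outside $U$ and the new head is in $U$ and is missed by the other arcs of $z$. This has probability at least $r^{-7/8}/64$, because those arcs hit any given node with probability $o(1)$. Hence the sum is nonzero with probability at least $r^{-7/8}/128$. So (3) has probability at most $\exp(-ur^{1/8}/384)\le r^{-9u}$.

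Otherwise, designate $n=400u$ arcs emitted by $U\cap(a,N]$. The probability that half of them land in $U\cup E\cup J$ is at most $2^n\epsilon^{n/2}$. Call the designated arcs that land elsewhere *free*. Condition on which arcs are free and on all other heads. This fixes $x$.

Let $P$ be the set of equations in (3) that fail without the free arcs. We may assume $|P|\le n$. For (3) to hold, each free arc must land in $P$, on the head of a fixed arc with the same tail, or on the head of another free arc. Thus, exposing them in order, at least half must land in a previously determined set of size at most $2n+\eta\le ur^{1/8}$. The total probability is at most $2^n\epsilon^{n/2}+2^n(2\epsilon)^{n/4}\le r^{-9u}$.

*(G2).* In the sequential construction, the weight of a set is at least the number of arcs it has already emitted. Hence disjoint sets $U,U'$ are not joined with probability at most $\exp(-\eta|U||U'|/(2N))\le e^{-N/800}$. For large $\eta$ this beats the $\binom N{\lceil c_0N/20\rceil}^2$ choices.

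*(G3).* An arc with tail $v$ has head $k$ with probability at most $(\log N)^4/\sqrt{kv}$. When we sum over node labels, an endpoint of a path contributes $O(\sqrt N)$, and a node of higher degree contributes $O(\log N)$. So the expected number of paths of bounded length is $N^{1+o(1)}$ at most. For bounded cycles with at most one bounded path attached, it is $N^{1/2+o(1)}$ at most. Apply Markov's inequality.

*(G4).* Call a node $k>N/4$ *ordinary* if $\eta/2\le\chi_k\le2\eta$. Any arc hits it with probability at most $5/N$, and any arc with a larger tail hits it with probability at least $1/(5N)$. W.h.p., at least $N/40$ ordinary nodes of the second quarter have their first two arcs crossing $N/4$.

Condition on the arcs emitted by the first half of the nodes. Ordinary nodes $v,u$ in the fourth and third quarters form a gadget with probability at least $(5N)^{-1}200^{-2\eta}(1-10/N)^{\eta N}$. The expected count is therefore linear in $N$. Changing one remaining head changes the count by at most three, so the bounded differences inequality applies. □

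## 3. MAIN RESULT

The steady-state covariance of (1) at lag $j\ge0$ is $R_j=\sigma^2A^j(I-A^2)^{-1}$. Hence

$$[R_j-R_{j+2}]_{\mathcal S}=\sigma^2[A^j]_{\mathcal S}. \tag{4}$$

We say that $\mathcal S$ *determines* $\mathcal G$ if the following holds. Take any system of the form (1), with any parameters, on any finite simple graph $\mathcal G'$ that contains $\mathcal S$ and whose components all meet $\mathcal S$. If it has the same matrices $[R_j]_{\mathcal S}$ for all $j$, then $\mathcal G'$ is isomorphic to $\mathcal G$ by a map fixing every node of $\mathcal S$.

**Theorem 1.** *There is an absolute constant $\eta_0$ such that, for each fixed $\eta\ge\eta_0$, there are $C,c>0$ with the following property. Fix $s$, and let $\mathcal S$ be a uniformly random set of $s$ nodes, independent of the BR graph $\mathcal G$. Then*

$$\liminf_{N\to\infty}\mathbb P(\mathcal S\text{ determines }\mathcal G)\ge1-Ce^{-cs}.$$

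*If $s\to\infty$, however slowly, then $\mathcal S$ determines $\mathcal G$ w.h.p.*

Let $\mathcal L_{\mathcal S}$ be the set of integer combinations of the vectors $L^je_k$, for $j\ge0$ and $k\in\mathcal S$. For an element $\theta$ of a field, let $q(\theta)\le\infty$ be the size of the subfield it generates.

**Theorem 2.** *For each fixed $\eta\ge\eta_0$ there are $\kappa,C,c>0$ such that:*

*(a) W.h.p., every eigenvector of $L$ over every field satisfies*

$$\frac{|\{k:x_k=0\}|}{N}\le\min\Big\{1-c_0,\ \max\{N^{-\kappa},\,e\,q(\theta)^{-\kappa}\}\Big\}. \tag{5}$$

*(b) W.h.p., every real eigenvalue of $L$ has multiplicity at most $C$. For fixed $m$, with probability at least $1-Ce^{-cm}-o(1)$, all eigenspaces over all fields have dimension at most $m$.*

*(c) For fixed $s$ and $\mathcal S$ as in Theorem 1, $\mathcal L_{\mathcal S}=\mathbb Z^N$ with probability at least $1-Ce^{-cs}-o(1)$.*

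*Proof of Theorem 1.* Suppose that the history is typical and $\mathcal L_{\mathcal S}=\mathbb Z^N$. Equation (4) at $j=0$ gives $\sigma^2$, and hence all $[A^j]_{\mathcal S}$.

Take $k\in\mathcal S$. Its degree $d_k$ is positive by (G1). The spectral radius $\rho$ of $A$ has a constant eigenvector, so $\rho=\lim_j([A^{2j}]_{kk})^{1/(2j)}$. With $\omega=\rho\lambda/d_{\max}$, we have

$$\rho-a_{kk}=\omega d_k,\qquad [A^2]_{kk}-a_{kk}^2=\omega^2d_k.$$

These identities give $\omega$, in both systems. The covariances thus determine all inner products $\langle L^ie_k,L^je_{k'}\rangle=[L^{i+j}]_{kk'}$ for $k,k'\in\mathcal S$.

Let $L'$ be the Laplacian of a competing graph with $N'$ nodes. The map $L^je_k\mapsto L'^je_k$ extends to an isometric embedding $Q:\mathbb Z^N\to\mathbb Z^{N'}$ with $QL=L'Q$. Integer unit vectors are signed coordinate vectors. So $Qe_v=\pm e_{\pi(v)}$ for an injection $\pi$ fixing $\mathcal S$, and $|L'_{\pi(u)\pi(v)}|=|L_{uv}|$. The image of $Q$ is $L'$-invariant, so the image of $\pi$ is a union of components of $\mathcal G'$. Thus $\pi$ is an isomorphism.

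Now apply Theorem 2(c). The last claim follows because $\mathcal L_{\mathcal S}$ increases with $\mathcal S$. □

This proof also gives an estimator. Form the lattice from its Gram matrix and list its unit vectors up to sign. Connect two of them, $f$ and $f'$, when $\langle f,Lf'\rangle\ne0$.

## 4. PROOF OF THEOREM 2

We first show that an eigenvector is almost determined when some of its equations are discarded and equally many of its entries are revealed. This yields an entropy inequality, from which Theorem 2 follows.

### 4.1. Counting over All Fields

An element $\theta$ of a field defines the prime ideal $\mathfrak p=\{f\in\mathbb Z[z]:f(\theta)=0\}$. The rank at $\theta$ of a matrix over $\mathbb Z[z]$ depends only on $\mathfrak p$, and so does $q(\theta)$. Primes have height $0$, $1$ or $2$, and $q$ is finite exactly at height $2$. At most $q$ primes have a given finite value of $q$.

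Passing to a smaller prime cannot decrease the rank. Call $\mathfrak p$ *critical* for a matrix if the rank is strictly larger at every $\mathfrak q\subsetneq\mathfrak p$. Every prime contains a critical prime with the same rank.

**Lemma 2.** *Let $n\ge2$, and let $B$ have at most $n$ columns and entries $a+bz$ with integers $|a|,|b|\le n$. For an absolute constant $C_0$:*

*(i) $B$ has at most $n^{C_0}$ critical primes.*

*(ii) Suppose that $\dim\ker B\le m$ at every prime. Let $\Phi$ be a set of fewer than $n$ linear forms with entries of the same kind. As $(\mathbb F,\theta)$ and $x\in\ker B(\theta)$ vary, at most $n^{m+2C_0}$ zero patterns $\{\varphi\in\Phi:\varphi(x)=0\}$ occur.*

*Proof.* (i) Choose a nonzero minor of maximal order. It has degree at most $n$ and coefficients $e^{O(n\log n)}$. Every nonzero critical prime contains one of its $O(n\log n)$ irreducible factors $\pi$. A critical prime strictly containing $(\pi)$ also contains a fixed minor $\delta$, chosen of maximal order among those nonzero modulo $\pi$.

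If $\pi$ is a prime number, this leaves at most $n$ possibilities. Otherwise, the prime contains the resultant of $\pi$ and $\delta$. By the standard bound on coefficients of polynomial factors, this is a nonzero integer of size $e^{O(n^2\log n)}$. Each of its prime divisors leaves at most $n$ possibilities, since $\pi$ is primitive.

(ii) Given a pattern $P$, choose $P_0\subset P$ of size at most $m$ that spans $P$ modulo the rows of $B(\theta)$. Then $P$ consists exactly of the forms whose addition does not increase the rank of $B$ augmented by $P_0$. For fixed $P_0$, the pattern is thus determined by the ranks of at most $n$ matrices. Apply (i) to their block-diagonal sum. A smaller prime with the same total rank has the same rank on every block, so at most $n^{2C_0}$ rank lists occur. □

### 4.2. Random Samples

A *rule* declares certain arcs *eligible* and assigns an output to each. An *arc rule* outputs an arc, and a *test rule* outputs a tuple of nodes. We use finitely many rules.

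- **Basic arc rule.** The arcs crossing $N/2$ are eligible, and each outputs itself.
- **Basic test rule.** Every arc is eligible and outputs its tail.
- **Gadget rules.** An arc is eligible if its tail is the center $v$ of a gadget.

A *site* of a gadget is one of $v,w_1,\dots,w_{2\eta-1}$, or the *mixed site*. The mixed site is $w_1$, $w_\eta$ or $w_{\eta+1}$, according to the position modulo $3$ of the eligible arc among the arcs of $v$. Each site has two *marked* arcs: the second and third for $v$, and the first two otherwise.

Each site gives two arc rules, which output its marked arcs. It also gives two test rules: the site alone, and the site together with the heads of its marked arcs. Finally, the *long test* outputs $(v,w_1,\dots,w_{2\eta-2})$. All outputs of a given arc rule cross a common threshold.

Fix an arc rule and a test rule with $k$-tuples as outputs. Put $t=\lceil N^{0.1}\rceil$ and $t'=\lceil2t/k\rceil$. A *sample* consists of two lists of $\lceil N^{0.11}\rceil$ independent uniform arcs, called *roots*. Let $T$ be the set of outputs of the first $t$ eligible roots in the first list, and let $Z$ be the set of their endpoints. Let $Z'$ be the set of nodes output by the first $t'$ eligible roots in the second list.

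Evaluating a rule uses only in-degrees and the heads of a bounded number of *inspected* arcs. A basic rule inspects the root. A gadget rule inspects the arcs of the root's tail $v$, those of its first head $u$, and the first two arcs of the other heads of $v$ and $u$.

The sample is *scattered* if it has enough eligible roots and the radius-$4$ balls around the tails of all roots are disjoint trees. Then $|Z'|\ge|Z|=2t$. We also regard the empty sample, with $Z=Z'=\emptyset$, as scattered. Over the residue field of a prime $\mathfrak p$, define

$$\begin{aligned}Y_{\mathfrak p}&=\{x:\ x|_{Z'}=0,\ (L-\theta I)x\text{ is supported on }Z\},\\ Y'_{\mathfrak p}&=\{y:\ y|_{Z}=0,\ (L-\theta I)y\text{ is supported on }Z'\}.\end{aligned} \tag{6}$$

These are the right and left kernels of one submatrix, so $\dim Y'_{\mathfrak p}\ge\dim Y_{\mathfrak p}$.

**Lemma 3.** *For a typical history and a scattered sample, every nonzero vector in either space in (6) has more than $c_0N$ nonzero entries.*

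*Proof.* Let $x$ be a vector in either space with at most $c_0N$ nonzero entries. Let $Z^+$ be $Z\cup Z'$, with each long test enlarged to $\{v,u,w_1,\dots,w_{2\eta-1}\}$. Apart from the centers of these long tests, every node has at most two neighbors in $Z^+$.

Obtain $x^\circ$ from $x$ by setting the entries at these centers to zero, and let $U$ be its support. For $z\notin U\cup Z^+$, the equation at $z$ gives $\sum_{w\sim z}x^\circ_w=0$. So at most $2|U|$ nodes outside $U$ have a nonzero sum, and (G1) forces $x^\circ=0$. In each long test, the equation at $w_{2\eta-1}$ now gives $x_u=0$. The equation at $u$ then gives $x_v=0$. □

### 4.3. Large Kernels Are Unlikely

For a subspace $X\subset\mathbb F^N$, let $f(k)\in X^*$ be evaluation at node $k$. Call $X\ne0$ *$\zeta$-spread* if every subspace of $X^*$ of dimension at most three contains a nonzero $f(k)$ for at most $\zeta N$ nodes $k$. We use two observations.

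**(S1)** Every space of dimension greater than $3/\zeta$ contains a $\zeta$-spread subspace. Indeed, pass repeatedly to the annihilator of an offending subspace. Each step costs at most three dimensions and makes more than $\zeta N$ further coordinates vanish.

**(S2)** A space of dimension at least four is $\zeta$-spread if each of its nonzero vectors has at most $\zeta N$ zeros.

Given $\zeta$ and an integer $m_0\ge1$, call $\mathfrak p$ *admissible* if the history is typical, the sample is scattered, and every subspace of $Y_{\mathfrak p}$ or $Y'_{\mathfrak p}$ of dimension at least $m_0$ contains a $\zeta$-spread subspace.

**Lemma 4.** *There are $\zeta_0,C_1>0$ such that, for large $N$, any fixed roots, $\zeta\le\zeta_0$ and $\ell\le\sqrt N$:*

*(i) A given prime is admissible with $\dim Y_{\mathfrak p}\ge m_0+2\ell$ with probability at most $(C_1\zeta)^\ell$.*

*(ii) The probability that some prime has $\dim Y_{\mathfrak p}\ge3(m_0+4\ell)$, and is admissible together with all primes it contains, is at most $N^{C_0}(C_1\zeta)^\ell$.*

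*Proof.* (i) Starting from a history in the event, we perform $\ell$ switchings. Each replaces arcs $v\to h$ and $v'\to h'$ by $v\to h'$ and $v'\to h$. Put $a=e_v-e_{v'}$ and $b=e_h-e_{h'}$. Our switchings will change the current Laplacian to

$$\widetilde L=L+ab^\top+ba^\top. \tag{7}$$

At each step, consider the vectors of the original spaces (6) that are orthogonal to all previous $a,b$. They lie in the current kernels and form spaces of dimension at least $m_0$. Choose spread subspaces $X,X'$ of these two spaces, with evaluation maps $f,f'$.

By Lemma 3, each of $X,X'$ is supported on more than $c_0N$ nodes. Compare the medians of the two supports. After exchanging the roles of the two kernels if necessary, we get $V\subset\operatorname{supp}X$ and $V'\subset\operatorname{supp}X'$, each of size at least $c_0N/2-1$, with $\min V>\max V'$.

*Claim.* For any $W\subset X^*$ and $W'\subset X'^*$ of dimension at most two, at least $c_0N/20$ original arcs $v'\to h'$ from $V$ to $V'$ satisfy

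$$f(v')\notin W+\langle f(h')\rangle,\qquad f'(h')\notin W'+\langle f'(v')\rangle,\qquad f(h')\notin W\setminus\{0\}. \tag{8}$$

To see this, delete the at most $2\zeta N$ nodes with $f\in W\setminus\{0\}$ or $f'\in W'\setminus\{0\}$. Color the lines of $X^*/W$ and $X'^*/W'$ red or blue, independently and uniformly. Each remaining node of $V\cup V'$ determines one or two lines. Keep the nodes of $V$ whose lines are all red, and the nodes of $V'$ whose lines are all blue.

For small $\zeta_0$, both counts have mean at least $c_0N/9$ and variance at most $2\zeta N^2$. So some coloring keeps at least $c_0N/10$ nodes on each side. Every arc between the kept sets satisfies (8), and (G2) supplies $c_0N/20$ of them. This proves the claim.

*Forward count.* Choose $v\to h$ from the claim with $W=W'=0$. Then choose $v'\to h'$ with $W=\langle f(v),f(h)\rangle$ and $W'=\langle f'(v),f'(h)\rangle$.

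Discard the pair if its tails were originally within distance two. Also discard it if either tail originally had a non-tree ball, or emits an inspected or previously switched arc. By (G3), at least $c_0^2N^2/800$ pairs remain. Each gives a switching that satisfies (7) and preserves $Z$, $Z'$ and the probability of the history.

*Backward count.* By (8), some $y\in X'$ has $a^\top y=0$ and $b^\top y\ne0$. For any $x$ in the new right kernel, (6) gives

$$y^\top(\widetilde L-\theta I)x=y^\top(L-\theta I)x=0.$$

By (7), $a^\top x=0$. Call two nodes equivalent if every vector of the new right kernel agrees on them. We have shown that $v$ and $v'$ are equivalent.

Their class is small. On $X$ we have $f(v)\notin\langle a,b\rangle$. Indeed, suppose $f(v)=\alpha a+\beta b$. The first condition in (8) forces $\alpha=0$, and the third then forces $f(h')=0$. This contradicts $f(v)\notin\langle f(h)\rangle$.

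The new kernel contains $X\cap\{a,b\}^\perp$. So every node $k$ equivalent to $v$ has $f(k)\in f(v)+\langle a,b\rangle$. This set avoids zero and lies in a space of dimension at most three, so the class has at most $\zeta N$ nodes.

Allowing for either kernel, a new history therefore arises from at most $2\eta^2\zeta N^2$ switchings. Double counting over $\ell$ steps gives, with $C_1=1600\eta^2/c_0^2$,

$$\mathbb P(\text{starting histories})\le(C_1\zeta)^\ell\,\mathbb P(\text{histories reached}). \tag{9}$$

(ii) Choose $\mathfrak q\subset\mathfrak p$ minimal subject to $\dim Y_{\mathfrak q}\ge(\operatorname{height}\mathfrak q+1)(m_0+4\ell)$. Its dimension exceeds that at every smaller prime by more than $4\ell$. A switching changes each dimension by at most two. Hence, in all histories reached, $\mathfrak q$ is critical for the matrix defining $Y$. Apply (9) to the histories that select a given $\mathfrak q$, sum over $\mathfrak q$, and use Lemma 2(i). □

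### 4.4. An Entropy Inequality

Given $x$, the *type* of an arc $v\to h$ is $(x_v,x_h)$. Put $D=\lceil N^{0.05}\rceil$.

**Lemma 5.** *There is an absolute constant $C_2\ge1$ such that, for each fixed $\delta>0$, the following holds w.h.p. for all eigenvectors $x$ over all fields.*

*Take an arc rule and a test rule with $k$-tuples. For each rule, take any subset of its eligible arcs with relative density at least $\gamma\ge N^{-0.1}$, and draw a uniform element of that subset. Let $\Lambda$ be any function of the type of the output arc, and let $\Xi$ be the tuple of entries of $x$ on the output test. If each of $\Lambda,\Xi$ takes at most $D$ values, then*

$$H(\Lambda)\le\frac2kH(\Xi)+C_2\log\frac1\gamma+\delta. \tag{10}$$

*Proof.* Fix the rules and numbers $\gamma,H_1,H_2$. Let $\mathcal F$ be the event that the history is typical and admits such data with $H(\Lambda)\ge H_1$ and $H(\Xi)\le H_2$. For each history in $\mathcal F$, fix these data and draw a sample.

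By (G4), there are enough eligible roots w.h.p. The selected roots all lie in the prescribed subsets with probability at least $(1-o(1))\gamma^{3t}$. Condition on this event.

The conditioning increases the probability of an event involving at most two roots by a factor at most $2\gamma^{-2}$. So, by (G3), the sample is still scattered w.h.p. Moreover, the empirical laws of $\Lambda$ and $\Xi$ are within expected distance $O(\sqrt{D/t})$ of their true laws. Their empirical entropies are therefore correct up to $o(1)$ w.h.p.

Let $\mathcal F'$ be the event that $\mathcal F$ and all these sampling properties hold. Then

$$\mathbb P(\mathcal F)\le2\gamma^{-3t}\,\mathbb P(\mathcal F').$$

Apply Lemma 4(ii) and (S1) with

$$\zeta=1/D,\qquad m_0=4D,\qquad \ell=D+\left\lceil\frac{100\,t\log(1/\gamma)}{\log N}\right\rceil.$$

Outside a part of $\mathcal F'$ of probability at most $\gamma^{4t}e^{-D}$, all spaces $Y_{\mathfrak p}$ have dimension less than $m=3(m_0+4\ell)$.

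We now condition on everything except the pairing of tails and heads in $T$. In a scattered sample, no arc is inspected twice and the endpoints of $T$ are distinct. Under these two conditions, permuting the heads of $T$ preserves both conditions, the eligibility of every root, and the sets $T,Z,Z'$. By invariance, the pairing is a uniform bijection. The rows of $L$ outside $Z$ do not depend on it, and neither does $Y_{\mathfrak p}$.

Label the distinct sampled values of $\Xi$ by elements of $[D]$. By the method of types, the number of label sequences that can occur in $\mathcal F'$ is at most

$$(t'+1)^De^{t'(H_2+o(1))}.$$

Fix one sequence. Impose the eigenvector equations outside $Z$, and require tests with equal labels to have equal entries. At every prime, this system has a kernel of dimension at most $m+kD$, because $Y_{\mathfrak p}$ has codimension at most $kD$ in it.

For $y\in Z$, let $\mathcal N_y$ be its set of neighbors through arcs outside $T$, and define

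$$\psi_y(x)=(|\mathcal N_y|+1-\theta)x_y-\sum_{w\in\mathcal N_y}x_w.$$

These forms do not depend on the pairing. By Lemma 2(ii), the $4t$ quantities $x_y,\psi_y(x)$ have at most $N^{2(m+kD+2C_0)}$ equality patterns.

In a scattered sample, the eigenvector equations at the endpoints of $v\to h\in T$ say that

$$(x_v,\psi_v(x))=(\psi_h(x),x_h),$$

and this pair is the type of the arc. Thus an equality pattern divides the tails and heads into classes that the bijection must preserve. If the tail classes have sizes $n_j$, this has probability at most $\prod_jn_j!/t!$. Merging classes according to $\Lambda$ only increases this expression. For patterns that can occur in $\mathcal F'$, it is therefore at most $(t+1)^De^{-t(H_1-o(1))}$.

Multiply these bounds and use $m\log N=1200\,t\log(1/\gamma)+o(t)$. With $C_2=2403$, we obtain

$$\mathbb P(\mathcal F)\le2e^{-D}+\exp\Big(t\Big[\frac2kH_2-H_1+C_2\log\frac1\gamma+o(1)\Big]\Big).$$

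Finally, round $H_1,H_2,\log(1/\gamma)$ to a sufficiently fine fixed grid. A union bound over the $O(\log^3N)$ choices proves (10). □

### 4.5. Zeros of Eigenvectors

*Proof of Theorem 2(a).* The bound $1-c_0$ follows from (G1). Put $\kappa=1/(50\eta C_2)$, and fix a sufficiently small $\delta>0$. Assume that the history is typical and that (10) holds.

Let an eigenvector $x$ vanish on a fraction $\alpha\ge N^{-\kappa}$ of the nodes. We must show that $q(\theta)\le(e/\alpha)^{1/\kappa}$. Below, $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over fields, eigenvectors and large $N$.

*Step 1: few types occur.* Put $K=N^{1/(40\eta)}$. Fix a gadget arc rule at an unmixed site, and call a type *rare* if its probability under this rule is less than $1/K$.

Suppose that rare types have total probability greater than $\delta$. Restrict to them, and group them into at most $\delta K+1$ groups of conditional probability at most $2/(\delta K)$. Apply (10), with the basic test restricted to the zeros of $x$. This gives $\log(\delta K/2)\le C_2\kappa\log N+\delta$, which is false for large $N$.

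Discard the gadgets that have a rare marked type or a non-tree ball at $v$. A fraction $1-o_\delta(1)$ remains. From now on, draw a uniform eligible arc of a remaining gadget. Every gadget rule then gives at most $K^{2\eta}\le D$ values. Write $X_0=x_v$ and $X_i=x_{w_i}$.

*Step 2: near independence.* Let $H_*$ be the minimum of $H(\Xi)/k$ over all gadget tests. By (10), each marked type has entropy at most $2H_*+o_\delta(1)$. If $V$ is the entry at a site and $V',V''$ are the entries at its marked heads, submodularity gives

$$3H_*\le H(V,V',V'')\le H(V,V')+H(V,V'')-H(V).$$

Hence every site satisfies

$$H_*\le H(V)\le H_*+o_\delta(1). \tag{11}$$

Apply (11) to the mixed site and its three components. It shows that the mixed entry has mutual information $o_\delta(1)$ with the choice of component. By Pinsker's inequality, the laws of $X_1$ and $X_{\eta+1}$ are within $o_\delta(1)$ of the law $\mu$ of $X_\eta$. Also, the long test gives

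$$\sum_{i=0}^{2\eta-2}H(X_i)-H(X_0,\dots,X_{2\eta-2})=o_\delta(1). \tag{12}$$

*Step 3: a subgroup.* The eigenvector equations at the centers are

$$(\eta-\theta)x_v=x_u+\sum_{i=1}^{\eta-1}X_i,\qquad(\eta+1-\theta)x_u=x_v+\sum_{i=\eta}^{2\eta-1}X_i. \tag{13}$$

Put $\beta=\eta+1-\theta$, and let $O$ be the long tuple with $X_\eta$ omitted. Eliminating $x_u$ gives

$$-X_{2\eta-1}=X_\eta+\varphi(O),$$

where $\varphi$ is linear, with coefficient $\beta$ on $X_1$ and coefficient $1$ on $X_{\eta+1}$.

By (12), $I(X_\eta;O)=o_\delta(1)$. Since $H(X_{2\eta-1}\mid O)=H(X_\eta\mid O)$, (11) also gives $I(X_{2\eta-1};O)=o_\delta(1)$. Let $\nu$ be the law of $-X_{2\eta-1}$, and let $\mu_a$ be the translate of $\mu$ by $a$. Pinsker's inequality yields

$$\mathbb E\|\mu_{\varphi(O)}-\nu\|=o_\delta(1).$$

By (12), this remains true if the coordinates of $O$ are made independent. Now resample either $X_{\eta+1}$ or $X_1$, and use the triangle inequality. With $\Delta(a)=\|\mu_a-\mu\|$ and independent $B,B'\sim\mu$, we get

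$$\mathbb E\big[\Delta(B-B')+\Delta(\beta(B-B'))\big]=o_\delta(1). \tag{14}$$

The function $\Delta$ is even and subadditive. Let $\Omega$ consist of the $a$ with $\Delta(a)\le0.05$ and $\Delta(\beta a)\le0.05$. By (14), some translate $a_0+\Omega$ has $\mu$-mass at least $0.9$.

If $\Delta(a)<0.8$, then $a_0+\Omega+a$ has mass greater than $0.1$, so it meets $a_0+\Omega$. Thus $a\in\Omega-\Omega$, and both $\Delta(a)$ and $\Delta(\beta a)$ are at most $0.1$. It follows that

$$W=\{a:\Delta(a)<0.8\}=\{a:\Delta(a)\le0.1\}$$

is an additive subgroup with $\beta W\subset W$, and hence $\theta W\subset W$. It is finite, because $\mu$ has finite support.

*Step 4: the subgroup is nonzero.* Suppose that $W=0$. Then (14) gives $\mathbb P(B\ne B')=o_\delta(1)$, so $\mu$ has an atom of mass $1-o_\delta(1)$. Restrict the single-site test at $w_\eta$ to this atom, and apply (10) with the basic arc rule. Every binary function of the type of a uniform arc crossing $N/2$ then has entropy $o_\delta(1)$. So a fraction $1-o_\delta(1)$ of these arcs have the same type $(a_1,a_2)$.

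By (G3) and (G4), some gadget with a tree ball has this type on all its $2\eta-1$ arcs crossing $N/2$. There, (13) reads

$$(\eta-\theta)a_1=a_1+(\eta-1)a_2,\qquad(\eta+1-\theta)a_1=a_1+\eta a_2.$$

These equations give $a_1=a_2$ and $\theta a_1=0$. Consequently $x-a_1\mathbf 1\in\ker(L-\theta I)$.

By (G2), at most $c_0N/10$ nodes meet no arc crossing $N/2$. So this vector has at most $(c_0/10+o_\delta(1))N$ nonzero entries, and (G1) forces it to vanish. But a nonzero constant vector has no zeros, which is a contradiction.

*Step 5: the field is small.* Since $W$ is finite and nonzero, the characteristic is a prime $p$. Multiplication by a nonzero element of $W$ embeds $\mathbb F_p[\theta]$ in $W$. So $\mathbb F_p[\theta]$ is a finite field and $q(\theta)\le|W|$.

The average of the translates $\mu_a$, $a\in W$, is within $0.1$ of $\mu$ and has atoms of mass at most $1/|W|$. Hence the atoms of $\mu$ larger than $2/|W|$ have total mass at most $0.2$. Apply (10) to a marked arc of $w_\eta$, with the basic test restricted to the zeros of $x$. We obtain

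$$0.8\log(|W|/2)\le H(\mu)\le C_2\log(2/\alpha)+\delta.$$

This implies $q(\theta)\le(e/\alpha)^{1/\kappa}$. □

### 4.6. From Zeros to Probes

*Proof of Theorem 2(b).* Work on typical histories satisfying (5), and use the empty sample. Then $Y_{\mathfrak p}$ is the eigenspace.

By (S2), the primes with $N\le q\le\infty$ are admissible for $\zeta=eN^{-\kappa}$ and $m_0=4$. This class is closed under passing to smaller primes. Lemma 4(ii), with a fixed $\ell>C_0/\kappa$, bounds all their eigenspace dimensions by a constant w.h.p. This includes all real eigenvalues.

For $q<N$, put $\zeta_1=\min\{\zeta_0,1/(2C_1)\}$. Use $\zeta=\min\{\zeta_1,eq^{-\kappa}\}$ and $m_0=\lceil4/\zeta_1\rceil$. Admissibility follows from (S1) or (S2). By Lemma 4(i), the probability that one of these eigenspaces has dimension at least $m_0+2\ell$ is at most

$$\sum_{q\ge2}q\,\min\{1/2,\,C_1eq^{-\kappa}\}^\ell\le C2^{-\ell},\qquad \ell\ge3/\kappa.$$

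Enlarging $C$ covers small values of $m$. □

*Proof of Theorem 2(c).* We may assume that $s$ exceeds a large constant. Put $m=\lceil\epsilon s\rceil$, with $\epsilon>0$ small in terms of $c_0$. Fix a graph satisfying (5) whose eigenspaces all have dimension at most $m$. Let $\alpha_{\mathfrak p}$ be the right side of (5).

Draw two rounds of $s'=\lfloor s/2\rfloor$ independent uniform nodes. These can be coupled to lie in $\mathcal S$. For a fixed prime, follow the space of eigenvectors vanishing at all nodes drawn so far. While this space is nonzero, the next node fails to reduce its dimension with probability at most $\alpha_{\mathfrak p}$. So it survives one round with probability at most

$$\binom{s'}m\alpha_{\mathfrak p}^{\,s'-m}\le\alpha_{\mathfrak p}^{\,s/4},$$

where we used $\alpha_{\mathfrak p}\le1-c_0$ and the choice of $\epsilon$.

Before each round, the minimal primes with a surviving eigenvector are critical for the current linear system. By Lemma 2(i), the round eliminates all of them except with probability at most

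$$N^{C_0}(eN^{-\kappa})^{s/4}+\sum_{q\ge2}q\,\min\{1-c_0,\,eq^{-\kappa}\}^{s/4}\le o(1)+Ce^{-cs}.$$

The zero ideal has no eigenvector, since $\det(L-zI)\ne0$. A successful first round therefore eliminates all primes of height one, and a successful second round eliminates all remaining primes. Thus no eigenvector over any field vanishes on $\mathcal S$.

Suppose that $\mathcal L_{\mathcal S}\ne\mathbb Z^N$. Then its reduction modulo some prime $p$ is a proper subspace. The annihilator of that subspace is nonzero, is $L$-invariant, and vanishes on $\mathcal S$. Over $\overline{\mathbb F}_p$ it contains an eigenvector, which is a contradiction. □

## 5. ILLUSTRATIVE EXAMPLES

Consider a three-node path probed at an endpoint, node $1$. The moments $[L^j]_{11}$ for $j=0,\dots,4$ are $1,1,2,5,14$. They show that

$$e_1,\qquad e_1-Le_1,\qquad e_1-3Le_1+L^2e_1$$

are orthonormal lattice vectors. These are the three nodes, and the action of $L$ on them reveals the two edges.

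Some lower bound on $\eta$ is necessary in Theorem 2. For $\eta=1$, asymptotically two thirds of the nodes are leaves [20]. Vectors supported on the leaves, with zero sum around every node, are eigenvectors with eigenvalue $1$. This eigenvalue has multiplicity linear in $N$, so no bounded set of probes generates $\mathbb Z^N$.

## 6. CONCLUSION

For Laplacian diffusion over a BR graph with sufficiently large fixed $\eta$, the exact covariances of a bounded number of random probes determine the entire topology with any prescribed confidence. Several questions remain open. We have not treated small $\eta$, nor shown that the error probability tends to zero for a fixed number of probes. We have also not given an efficient estimator or determined the number of time samples required.
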